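# How Often Can a Seed Be Reused? Design Strength Determines the Stability of Federated Random Subspace Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedKRSO saves memory and communication by letting each client take $J$ local steps in the random subspace generated by one seed. Its justification is that a sketched gradient is unbiased, but this concerns only the first step. We ask what a subspace distribution must satisfy to be used $J$ times, and answer the question for every unbiased distribution. Each distribution has a *strength* $\tau$, closely related to the strength of a Grassmannian design. Consider quadratic clients with a common minimizer and condition number $\kappa$, each using one seed per round. If $J\le\tau$, one learning rate is safe for all $\kappa$. If $J>\tau$, the critical learning rate is of order $\kappa^{-1/(2\tau)}$, and above it the iterates can diverge exponentially with probability one. Uniformly random subspaces have $\tau=\infty$, whereas subspaces of low-rank matrices always have $\tau=1$. For FedKRSO we determine the critical rate up to absolute constants for any numbers of seeds, intervals and local steps. Finally, signed aggregation weights can make $J$ low-rank steps unbiased for $J$ full steps exactly when the rank is at least $J$.

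## I. Introduction

Full fine-tuning of a large model is often too expensive for the clients of a federated system. FedKRSO, proposed by Yang et al. [1], confines local training to random subspaces. In each round the server issues $K$ seeds, and each client runs $I$ intervals of $J$ steps, with one seed per interval. Reusing seeds keeps the upload small, because all steps that share a seed fit into one low-rank accumulator.

Reuse also makes the iterate depend on the sketch, so later steps need not be unbiased. This can change the behavior of the method completely. Take the losses $(2x_1+x_2)^2$ and $(x_1+2x_2)^2$, which share the minimizer $0$. If both clients minimize exactly along a shared random coordinate, averaging gives $x_1\leftarrow-\frac54x_2$ or $x_2\leftarrow-\frac54x_1$, and the iterates blow up. One might expect a small learning rate, or a more random subspace, to prevent this. We therefore ask: *which subspace distributions can be reused $J$ times, and at what learning rate?*

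Our contributions are the following.

- We classify all unbiased subspace distributions by their strength $\tau$, and prove matching convergence and almost sure divergence results at the scale $\kappa^{-1/(2\tau)}$ (Theorem 1). Every value of $\tau$ occurs, and low rank forces $\tau=1$ (Lemma 2).
- For FedKRSO with rank $r$ on a $d_m\times d_n$ layer with $L$-smooth losses and large $\kappa$, we show that the critical learning rate is
$$\Theta\!\left(\frac{r}{d_nL\rho\sqrt\kappa}\right),\qquad \rho=J-1+\frac{J(I-1)}{K}.$$
The convergence half covers stochastic convex losses without a global heterogeneity bound (Theorem 2). As a consequence, $J\ge2$ multiplies the worst-case total upload by a factor of at least order $\sqrt\kappa$, compared with $I=J=1$.
- We show that extrapolating over ranks with signed weights restores unbiasedness and stability on quadratics when $r\ge J$. No weights restore unbiasedness at lower rank (Theorem 3).

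## II. Related Work

*1) Random subspace methods.* Flora [2] and RSO [3] use resampled low-rank sketches in centralized training. Among federated methods, FedKRSO [1] and FedSLoP [4] have nonconvex guarantees under a global bound on gradient heterogeneity, while FedSub [5] and SSF [6] add drift correction. Ji et al. [7] note that reusing directions couples them with the local trajectory, and bound the resulting error. These analyses give sufficient step sizes. We determine the critical step size and show that it depends on higher moments of the sketch.

*2) Failure modes of local training.* Local steps can move the fixed point of FedAvg [8], as shown in [9], [10], and can cause divergence when some clients are nonconvex [11]. Subnetwork training can be biased on quadratics [12]. The closest negative result we know is due to Liu [13, Thm. 6], where subspaces chosen by each client from its own gradient make training stall. In our instances the subspaces are data-independent and unbiased, and all clients are strongly convex with the same minimizer.

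*3) Tools from other fields.* Spherical and Grassmannian designs were introduced in [14] and [15]. Lemma 2 is a real version of a purity argument from quantum information, which goes back to [16]. Bounding Lyapunov exponents from below by subharmonicity is an idea of Herman [17]; see also [18]. Lemma 6 adds a leave-one-seed-out coupling to a standard local SGD argument [19], [20]. The extrapolation in Theorem 3 is of jackknife type [21].

## III. Preliminaries

### A. Federated Random Subspace Optimization

There are $N$ clients with losses $F_n(x)=\mathbb E_\xi f_n(x;\xi)$, and $F=\frac1N\sum_nF_n$. We identify a weight matrix $W\in\mathbb R^{d_m\times d_n}$ with a vector $x\in\mathbb R^D$, where $D=d_md_n$. Vectors carry the Euclidean norm and operators the spectral norm.

**Assumption 1 (Unbiased sketch).** The sketch $\Pi$ is a random orthogonal projection of $\mathbb R^D$ with $\mathbb E\Pi=p\,\mathrm{Id}$ for some $p>0$.

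In round $t$ the server draws $K$ fresh independent copies of $\Pi$, one per seed. For each of its $I$ intervals, a client picks a seed uniformly and independently, and uses it for $J$ steps. Let $S=IJ$, and let $\Pi_s$ be the client's sketch at step $s$. The client computes
$$y_0=x^t,\qquad y_s=y_{s-1}-\gamma\,\Pi_s\nabla f_n(y_{s-1};\xi_s),\quad s=1,\dots,S,\tag{1}$$
with independent samples $\xi_s$. The server sets $x^{t+1}$ to the average of the clients' vectors $y_S$.

The SGD version of FedKRSO is the case of a *one-sided sketch* $\Pi W=W\Sigma$, where $\Sigma$ is a rank-$r$ orthogonal projection of $\mathbb R^{d_n}$. In the notation of [1, Assumption 4], $\Sigma=\frac r{d_n}P^\top P$ and $p=r/d_n$, and the learning rate is $\eta=p\gamma$.

For a smoothness constant $L$, define
$$\theta=\gamma LS,\qquad h=p\gamma S,\qquad \rho=J-1+\frac{J(I-1)}K,\qquad\delta=\gamma L\rho .$$
Here $\rho$ is the expected number of other steps of a client that share the seed of a given step. The expected number of pairs of steps sharing a seed is thus $S\rho/2$.

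### B. Problem Class

Let $\mathcal Q(L,\mu)$ be the class of problems with exact gradients and
$$F_n(x)=\tfrac12x^\top H_nx,\qquad \mu\,\mathrm{Id}\preceq H_n\preceq L\,\mathrm{Id},$$
and let $\kappa=L/\mu$. On this class FedAvg, the case $\Pi=\mathrm{Id}$, contracts by a factor $(1-\gamma\mu)^S$ per round for every $\gamma\le1/L$.

We say that the method *diverges on* $\mathcal Q(L,\mu)$ if, for every even $N$, there are an instance and a number $\Lambda>0$ such that, for Lebesgue-almost every $x^0$,
$$t^{-1}\log\|x^t\|\to\Lambda\quad\text{almost surely.}$$

In all proofs we rescale the losses so that $L=1$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

## IV. Strength of a Sketch

### A. Overview of Strength

For symmetric $H$, let
$$M_j(H)=\mathbb E\big[(\Pi H)^{j-1}\Pi\big].$$
This is a symmetric matrix. The **strength** of $\Pi$ is the largest $\tau\in\{1,2,\dots,\infty\}$ such that $M_j(H)$ commutes with $H$ for all symmetric $H$ and all $j\le\tau$. Assumption 1 covers the case $j=1$.

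**Lemma 1.** *(a) We have $\tau\ge j$ if and only if, for each $i\le j$, the function $\phi_i(H)=\mathbb E\operatorname{tr}[(\Pi H)^i]$ depends only on the eigenvalues of $H$.*

*(b) Let $\tau\ge j$, and let $g$ be an independent standard Gaussian vector. There is $a_j>0$ such that $\mathbb E\psi(\Pi g)=a_j\,\mathbb E\psi(g)$ for every homogeneous polynomial $\psi$ of degree $2j$.*

*Proof.* For antisymmetric $A$, the derivative of $\phi_i(e^{sA}He^{-sA})$ at $s=0$ is $i\operatorname{tr}(A[H,M_i(H)])$. The commutator is antisymmetric, so this vanishes for all $A$ exactly when the commutator is zero. Symmetric matrices with equal spectra are conjugate under the connected group $SO(D)$, which proves (a).

For (b), part (a) gives $\mathbb E(u^\top\Pi u)^j=\phi_j(uu^\top)=a_j\|u\|^{2j}$, with $a_j\ge p^j$ by Jensen's inequality. Given $\Pi$, the variable $\langle\Pi g,u\rangle$ is centered Gaussian with variance $u^\top\Pi u$. Hence the claim holds for $\psi=\langle\cdot,u\rangle^{2j}$. These powers span the homogeneous polynomials of degree $2j$. ∎

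**Remark 1 (Comparison to designs).** By (a), the identity and uniformly random subspaces of $\mathbb R^D$ have $\tau=\infty$. A Grassmannian design, whose projection matches the moments of a uniformly random one up to order $j$, has $\tau\ge j$. For random lines, (b) gives the converse.

Every finite strength occurs. Choose a line in the plane at a uniformly random angle $\varphi\in\{\pi k/(\tau+1):0\le k\le\tau\}$. Then $\operatorname{tr}[(\Pi H)^i]=(a+b\cos(2\varphi-\varphi_0))^i$, where $a,b$ depend only on the spectrum of $H$. Averaging removes the frequencies $1,\dots,\tau$ but not $\tau+1$, so the strength is exactly $\tau$.

### B. Memory-Efficient Sketches Have Strength One

**Lemma 2.** *Suppose that almost surely every matrix in the range of $\Pi$ has rank at most $r$, where*
$$r<\frac{d_md_n+2}{d_m+d_n+1}.$$
*Then $\tau=1$.*

*Proof.* A standard Gaussian matrix $g$ satisfies $\mathbb E\|gg^\top\|_F^2=D(d_m+d_n+1)$ and $\mathbb E\|g\|_F^4=D(D+2)$. If $\tau\ge2$, Lemma 1(b) shows that $W=\Pi g$ satisfies
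$$\frac{\mathbb E\|WW^\top\|_F^2}{\mathbb E\|W\|_F^4}=\frac{d_m+d_n+1}{D+2}<\frac1r .$$
But Cauchy–Schwarz on the squared singular values gives $\|WW^\top\|_F^2\ge\|W\|_F^4/r$. ∎

For a square layer, the lemma covers ranks up to about half the width. It applies to left, right and two-sided sketches, and to all their mixtures.

## V. Convergence Analysis

### A. One Round on Quadratics

Expanding (1), a client with Hessian $H$ maps $x$ to $x-G(H)Hx$, where
$$G(H)=\sum_{j=1}^S(-1)^{j-1}\gamma^j\sum_{s_1<\dots<s_j}\Pi_{s_j}H\,\Pi_{s_{j-1}}\cdots H\,\Pi_{s_1}.\tag{2}$$
Write $\bar G=\mathbb EG$. We will also use (2) for complex $H$.

**Lemma 3.** *Let $L=1$ and $\theta\le1$. For complex matrices $H,H'$ of norm at most $1$,*
$$\mathbb E\|G(H)x\|^2\le4h\theta\|x\|^2,\qquad\|\bar G(H)-h\,\mathrm{Id}\|\le h\theta,$$
$$\|\bar G(H)-\bar G(H')\|\le h\theta\|H-H'\|.$$

*Proof.* We have $\mathbb E\|\Pi_sx\|^2=p\|x\|^2$ and $\binom Sj\gamma^j\le\theta^j/j!$. Minkowski's inequality bounds the $L^2$ norm of $G(H)x$ by $(e^\theta-1)\sqrt p\|x\|\le2\theta\sqrt p\|x\|$. Since $h=p\theta$, this is the first claim.

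For any random $X$ with $\|X\|\le1$, Cauchy–Schwarz gives
$$\|\mathbb E[\Pi_sX\Pi_{s'}]\|\le p.\tag{3}$$
The second claim follows from (3) and $\sum_{j\ge2}\theta^j/j!\le\theta^2$. For the third, replace the $j-1$ factors $H$ by $H'$ one at a time, and use $\sum_{j\ge2}(j-1)\theta^j/j!\le\theta^2$. ∎

### B. A Criterion for Almost Sure Divergence

For a unit vector $e$, let $P_\perp=\mathrm{Id}-ee^\top$. Call $(e,Q)$ *admissible* if $Q$ is symmetric and $\frac14P_\perp\preceq Q\preceq\frac12P_\perp$. The kernel of $Q$ is then spanned by $e$. The vector
$$z(Q)=h^{-1}P_\perp\bar G(Q)^\top e$$
measures how far local training moves the model, on average, along this flat direction. The next lemma turns such movement into divergence.

**Lemma 4.** *There is an absolute $c_0>0$ with the following property. Let $L=1$ and $\theta\le c_0$. Let $(e,Q)$ be admissible, with $\chi:=\|z(Q)\|>0$ and $\|z(Q/2)\|\le\frac23\chi$. Then the method diverges on $\mathcal Q(1,c_0\chi^2)$, with $\Lambda\ge c_0h\chi^2$.*

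*Proof.* **Step 1: the instances.** Let $Q_1=Q$, $Q_2=Q/2$ and $v=z(Q)/\chi$. Give half of the clients each of the Hessians
$$H_i(\varepsilon)=Q_i\pm\varepsilon(ev^\top+ve^\top)+16\varepsilon^2ee^\top,$$
with the plus sign for $i=1$ and the minus sign for $i=2$. For complex $|\varepsilon|\le1/8$ we have $\|H_i(\varepsilon)\|\le1$. For real $\varepsilon$ in this range, and $x=ae+b$ with $b\perp e$,
$$x^\top H_i(\varepsilon)x\ge\tfrac18\|b\|^2-2|\varepsilon a|\|b\|+16\varepsilon^2a^2\ge\tfrac1{24}\|b\|^2+4\varepsilon^2a^2\ge\varepsilon^2\|x\|^2.\tag{4}$$

Put $\bar G_i=\bar G(Q_i)$ and $B=\frac12(\bar G_1Q_1+\bar G_2Q_2)$. Then $Be=0$ and $\|e^\top B\|\le h\chi/2$. Lemma 3 gives $\chi\le\theta$ and, for small $\theta$,
$$\operatorname{Re}\,b^*Bb\ge\tfrac h8\|b\|^2\qquad\text{for all complex }b\perp e.\tag{5}$$
So $P_\perp B$ is invertible on $e^\perp$, with inverse of norm at most $8/h$. Hence there is a real $\ell=e+\ell_\perp$ with
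$$\ell^\top B=0,\qquad\ell_\perp\perp e,\qquad\|\ell_\perp\|\le4\chi.$$

Let $v'=\frac12(\bar G_1-\bar G_2)v$ and $\beta=\ell^\top v'$. We have $\|v'\|\le h\theta$ and $e^\top v'=\frac h2\langle z(Q)-z(Q/2),v\rangle\ge h\chi/6$. For small $\theta$ it follows that
$$h\chi/7\le\beta\le2h\theta.\tag{6}$$

**Step 2: an upper bound for complex $\varepsilon$.** For $x\in\mathbb C^D$, set $\alpha=\ell^\top x$, $b=P_\perp x$ and $V(x)=|\alpha|^2+\|b\|^2$. This is a positive definite Hermitian form with $V(x)\le3\|x\|^2$. Since $e^\top x=\alpha+O(\|b\|)$,
$$H_i(\varepsilon)x=Q_ib\pm\varepsilon\alpha v+O(|\varepsilon|\|b\|+|\varepsilon|^2|\alpha|).$$
Write one round as $x^+=x-\Delta$. Lemma 3, with Jensen's inequality over the clients, gives
$$\mathbb E\Delta=Bb+\varepsilon\alpha v'+O\big(h|\varepsilon|\|b\|+h|\varepsilon|^2|\alpha|\big),$$
$$\mathbb E\|\Delta\|^2=O\big(h\theta(\|b\|^2+|\varepsilon\alpha|^2)\big).$$
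Expanding $V(x-\Delta)$ and using $\ell^\top B=0$ and (5), we obtain
$$\begin{aligned}\mathbb EV(x^+)\le V(x)&-2\beta\operatorname{Re}(\varepsilon)|\alpha|^2-\tfrac h4\|b\|^2\\&+Ch\big(|\varepsilon\alpha|\|b\|+|\varepsilon\alpha|^2+(\theta+|\varepsilon|)\|b\|^2\big).\end{aligned}$$
Apply Young's inequality to the mixed term. If $\theta$ and $|\varepsilon|$ are at most a small absolute constant $c_1$, then
$$\mathbb EV(x^+)\le\big(1-2\beta\operatorname{Re}\varepsilon+2C_1h|\varepsilon|^2\big)|\alpha|^2+\big(1-\tfrac h8\big)\|b\|^2.\tag{7}$$
By (6), the first of the two coefficients is the larger.

Let $A_t(\varepsilon)$ be the random matrix that maps $x^0$ to $x^t$, and define
$$\Lambda(\varepsilon)=\lim_{t\to\infty} t^{-1}\mathbb E\log\|A_t(\varepsilon)\|.$$
The limit exists by subadditivity. Iterating (7) and applying Jensen's inequality gives
$$U(\varepsilon):=\Lambda(\varepsilon)+\beta\operatorname{Re}\varepsilon\le C_1h|\varepsilon|^2\qquad\text{for }|\varepsilon|\le c_1.\tag{8}$$

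**Step 3: a lower bound for some real $\varepsilon$.** The entries of $A_t$ are polynomials in $\varepsilon$ with bounded coefficients, so $t^{-1}\mathbb E\log\|A_t\|$ is subharmonic. These functions decrease to $\Lambda$ along $t=2^k$. Moreover $A_t(0)e=e$, so $\Lambda(0)\ge0$. Thus $U$ is subharmonic and $U(0)\ge0$.

We use the two-constants theorem [22, Sec. 4.3] in the following form. If $U$ is subharmonic near the disc $|\varepsilon|\le R$ and at most $M$ on it, then
$$U(0)\le\omega_0\max_{[-R/2,-R/4]}U+(1-\omega_0)M.$$
Here $\omega_0\in(0,1)$ is the harmonic measure of the segment at $0$ in the slit disc, which does not depend on $R$.

For $R\le c_1$, (8) therefore yields a real $\varepsilon\in[-R/2,-R/4]$ with $U(\varepsilon)\ge-C_1hR^2/\omega_0$. By (6),
$$\Lambda(\varepsilon)\ge h\chi R/28-C_1hR^2/\omega_0 .$$
Choose $R$ to be a small absolute multiple of $\chi$. Then $\Lambda(\varepsilon)\ge ch\chi^2$, and (4) places the instance in $\mathcal Q(1,c\chi^2)$.

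**Step 4: trajectories.** The matrix $A_t$ is a product of i.i.d. bounded matrices. The Furstenberg–Kesten theorem [23] therefore gives $t^{-1}\log\|A_t\|\to\Lambda$ almost surely.

Let $v_t$ be a top right singular vector of $A_t$, so that $\|A_tx^0\|\ge\|A_t\|\,|\langle v_t,x^0\rangle|$. For an independent standard Gaussian $x^0$, the event $|\langle v_t,x^0\rangle|<t^{-2}$ has probability at most $t^{-2}$. The Borel–Cantelli lemma and Fubini's theorem complete the proof. ∎

### C. The Critical Learning Rate of an Arbitrary Sketch

We first show that a failure to commute is always visible along a flat direction.

**Lemma 5.** *If $\tau<\infty$, some admissible pair $(e,Q)$ has $P_\perp M_{\tau+1}(Q)e\ne0$.*

*Proof.* Suppose not. Fix an orthonormal basis $e_1,\dots,e_D$ and an index $k\ne1$, and let $H=\sum_i\lambda_ie_ie_i^\top$. The polynomial
$$\pi(\lambda)=e_k^\top M_{\tau+1}(H)e_1$$
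vanishes when $\lambda_1=0$ and the other $\lambda_i$ lie in $[\frac14,\frac12]$. It therefore vanishes whenever $\lambda_1=0$.

Since $\Pi(H+s\,\mathrm{Id})\Pi=\Pi H\Pi+s\Pi$, we have
$$M_{\tau+1}(H+s\,\mathrm{Id})=\sum_{i=0}^{\tau}\binom\tau is^{\tau-i}M_{i+1}(H).$$
For $i<\tau$, the matrix $M_{i+1}(H)$ commutes with $H$. It is thus diagonal in our basis when the $\lambda$'s are distinct, and by continuity always. So $\pi$ is unchanged when a constant is added to all the $\lambda$'s, and hence $\pi\equiv0$.

The ordered basis was arbitrary, so $M_{\tau+1}(H)$ commutes with every symmetric $H$. This contradicts the definition of $\tau$. ∎

**Theorem 1.** *Let Assumption 1 hold, let $\Pi$ have strength $\tau$, and let $I=1$ and $K\ge1$.*

*(a) Suppose that $\theta\le1/12$, and that either $J\le\tau$ or $\theta\le(16\kappa)^{-1/(2\tau)}$. Then every instance in $\mathcal Q(L,\mu)$ satisfies*
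$$\mathbb E\|x^t\|^2\le(1-h\mu)^t\|x^0\|^2 .$$

*(b) Suppose that $J>\tau$. There is $C$, depending only on the law of $\Pi$, such that the method diverges on $\mathcal Q(L,\mu)$ whenever*
$$C\kappa^{-1/(2\tau)}\le\theta\le\kappa/C .$$

*In particular, some positive learning rate is safe for all $\kappa$ if and only if $J\le\tau$.*

*Proof.* For $I=1$, (2) gives
$$\bar G(H)=\gamma\sum_{j=1}^J\binom Jj(-\gamma)^{j-1}M_j(H).\tag{9}$$
By (3), $\|M_j(H)\|\le p$ when $\|H\|\le1$.

(a) Fix a client with Hessian $H$, and let $\mathcal E=x^\top Hx$. For $j\le\tau$, the matrix $M_j=M_j(H)$ commutes with $H^{1/2}$, so $|x^\top M_jHx|\le p\mathcal E$. For $j>\tau$,
$$|x^\top M_jHx|\le p\|x\|\|Hx\|\le p\sqrt\kappa\,\mathcal E.$$
The terms with $j>\tau$ are either absent or contribute at most $h\theta^\tau\sqrt\kappa\,\mathcal E\le h\mathcal E/4$ in absolute value. Hence $x^\top\bar G(H)Hx\ge h(\frac34-\theta)\mathcal E$. By Lemma 3 and $\|Hx\|^2\le\mathcal E$,
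$$\mathbb E\|y_S\|^2\le\|x\|^2-h\big(\tfrac32-6\theta\big)\mathcal E\le(1-h\mu)\|x\|^2.$$
Averaging over the clients preserves this bound by convexity.

(b) Take $(e,Q)$ from Lemma 5, and let $w=P_\perp M_{\tau+1}(Q)e/p\neq0$. For $j\le\tau$, the matrix $M_j(Q)$ preserves $\ker Q$, so $P_\perp M_j(Q)e=0$. Using (9) and $\binom J{j+1}\le J\binom Jj$, we obtain for $a\in\{1,\frac12\}$ and $\theta\le\frac12$
$$\big\|z(aQ)-\zeta(-a)^\tau w\big\|\le2\theta\zeta,\tag{10}$$
where
$$\zeta=\frac{\gamma^\tau}J\binom J{\tau+1}\ge\frac{\theta^\tau}{(\tau+1)^{\tau+1}}.$$

Let $\theta_0=\min\{c_0,\|w\|/20\}$. If $\theta\le\theta_0$, then $\|z(Q)\|\ge0.9\,\zeta\|w\|$ and $\|z(Q/2)\|\le0.6\,\zeta\|w\|$. Lemma 4 gives divergence on $\mathcal Q(1,c\theta^{2\tau})$, with $c$ depending only on the law of $\Pi$. This class lies in $\mathcal Q(1,1/\kappa)$ when $\theta\ge C\kappa^{-1/(2\tau)}$.

If $\theta>\theta_0$, take the instance built for $\theta_0$ and multiply its Hessians by $\theta_0/\theta$. The iterates are unchanged, and the eigenvalues are at least $c\theta_0^{2\tau+1}/\theta$. This is at least $1/\kappa$ when $\theta\le\kappa/C$. ∎

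### D. FedKRSO with Any Number of Seeds and Intervals

For one-sided sketches the constants can be made independent of the dimension, and the restriction $I=1$ can be removed. The convergence half holds beyond quadratics.

**Assumption 2 (Convex losses).** Each $f_n(\cdot;\xi)$ is convex and $L$-smooth, and $F$ is $\mu$-strongly convex. Its minimizer, taken to be $0$, satisfies
$$\sigma_*^2:=\frac1N\sum_n\mathbb E\|\nabla f_n(0;\xi)\|^2<\infty.$$

**Lemma 6.** *Let Assumptions 1 and 2 hold, with $L=1$ and $\theta\le\frac12$. One round from $x$ satisfies*
$$\mathbb E\|x^+\|^2\le\|x\|^2-2h\big(F(x)-F(0)\big)+4h\delta\|x\|\Gamma+6h\theta\Gamma^2,$$
*where $\Gamma_n^2=\mathbb E\|\nabla f_n(x;\xi)\|^2$ and $\Gamma^2=\frac1N\sum_n\Gamma_n^2$.*

*Proof.* Fix a client and condition on its seed indices, but not on the sketches. Let $\|\cdot\|_{L^2}$ be the conditional $L^2$ norm, and let $g_s=\nabla f_n(y_{s-1};\xi_s)$. Smoothness gives
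$$\|y_s-x\|\le(1+\gamma)\|y_{s-1}-x\|+\gamma\|\Pi_s\nabla f_n(x;\xi_s)\|.$$
Since $(1+\gamma)^S\le2$, we obtain
$$\|y_s-x\|_{L^2}\le2\theta\sqrt p\,\Gamma_n,\qquad\|g_s\|_{L^2}\le2\Gamma_n.\tag{11}$$
The same bounds hold if any fixed set of steps is skipped.

Fix $s$, and let $m_s$ count the earlier steps with the same seed. Let $\tilde y$ be the trajectory that skips every step with this seed, and let $\tilde g_{i}=\nabla f_n(\tilde y_{i-1};\xi_i)$. These gradients are independent of $\Pi_s$.

Each step multiplies the distance between $y$ and $\tilde y$ by at most $1+\gamma$, and a skipped step $i$ adds at most $\gamma\|\Pi_s\tilde g_i\|$. Therefore $\|g_s-\tilde g_s\|_{L^2}\le4\gamma m_s\sqrt p\,\Gamma_n$, and
$$\big|\mathbb E\langle(\Pi_s-p\,\mathrm{Id})x,g_s\rangle\big|=\big|\mathbb E\langle(\Pi_s-p\,\mathrm{Id})x,g_s-\tilde g_s\rangle\big|\le4p\gamma m_s\|x\|\Gamma_n.\tag{12}$$
Convexity and smoothness also give
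$$\langle x,g_s\rangle\ge f_n(x;\xi_s)-f_n(0;\xi_s)-\tfrac12\|y_{s-1}-x\|^2.\tag{13}$$

Insert (11)–(13) into
$$\|y_S\|^2=\|x\|^2-2\gamma\sum_s\langle x,\Pi_sg_s\rangle+\|y_S-x\|^2.$$
Then remove the conditioning, using $\mathbb E\sum_sm_s=S\rho/2$. The result is
$$\mathbb E\|y_S\|^2\le\|x\|^2-2h\big(F_n(x)-F_n(0)\big)+4h\delta\|x\|\Gamma_n+4h\theta(1+p\theta)\Gamma_n^2.$$
Averaging over the clients proves the lemma. ∎

**Theorem 2.** *Let Assumption 1 hold, and let $I,J,K\ge1$.*

*(a) Under Assumption 2, if $\theta\le1/48$ and $\delta\le1/(12\sqrt\kappa)$, then*
$$\mathbb E\|x^t\|^2\le\Big(1-\frac{h\mu}4\Big)^t\|x^0\|^2+\Big(\frac{128\,\delta^2}{\mu^2}+\frac{48\,\theta}{\mu L}\Big)\sigma_*^2 .$$

*(b) Let $\Pi$ be any one-sided sketch with $d_m\ge2$ and $r\le d_n/2$. For an absolute constant $C$, the method diverges on $\mathcal Q(L,\mu)$ whenever*
$$\delta\ge C/\sqrt\kappa\qquad\text{and}\qquad\theta\le\kappa(\rho/S)^2/C .$$

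*Proof.* (a) Let $\mathcal E=F(x)-F(0)\ge\mu\|x\|^2/2$. Convexity and smoothness give $\Gamma^2\le4\mathcal E+2\sigma_*^2$. Young's inequality gives $4\delta\|x\|\Gamma\le\mu\|x\|^2/4+16\delta^2\Gamma^2/\mu$. Since $64\delta^2\kappa+24\theta\le1$, Lemma 6 yields
$$\mathbb E\|x^+\|^2\le\big(1+\tfrac{h\mu}4\big)\|x\|^2-h\mathcal E+h\big(32\delta^2/\mu+12\theta\big)\sigma_*^2 .$$
Insert the lower bound on $\mathcal E$ and iterate.

(b) For a uniformly random unit vector $u\in\mathbb R^{d_n}$, the mean of $(u^\top\Sigma u)^2$ is $\frac{r(r+2)}{d_n(d_n+2)}$. Hence some fixed unit vector $u$ satisfies
$$\mathbb E\big[u^\top\Sigma u-(u^\top\Sigma u)^2\big]\ge p\,\frac{d_n-r}{d_n+2}\ge\frac p4.$$
Choose orthonormal $u_1,u_2\in\mathbb R^{d_m}$, and define
$$e=u_1u^\top,\qquad e'=u_2u^\top,\qquad Q=\tfrac38P_\perp+\tfrac18Z,$$
$$Z(W)=(u_1u_2^\top+u_2u_1^\top)\,W\,(\mathrm{Id}-uu^\top).$$
The operator $Z$ is symmetric, has norm at most $1$, and annihilates $e$. So $(e,Q)$ is admissible.

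Since $u_1\perp u_2$, the vector $\Pi e'$ is orthogonal to both $e$ and $\Pi e$. Thus
$$\langle\Pi e',Q\Pi e\rangle=\tfrac18\big(u^\top\Sigma u-(u^\top\Sigma u)^2\big),$$
and $w=P_\perp M_2(Q)e/p$ has norm at least $1/32$.

Now compute $z(aQ)$ from (2) for $a\in\{1,\frac12\}$, conditioning on the seed indices.

- A term whose $j$ seeds are distinct has mean $p^j(aQ)^{j-1}$ and contributes nothing.
- The terms with $j=2$ and a repeated seed contribute $-\frac\delta2aw$ in total.
- For $j\ge3$, the expected number of terms with a repeated seed is at most $\frac{S\rho}2\frac{S^{j-2}}{(j-2)!}$. By (3), their total contribution has norm at most $\frac\delta2(e^\theta-1)$.

So (10) holds with $\tau=1$ and $\zeta=\delta/2$. As in Theorem 1, for $\theta\le\theta_0:=\min\{c_0,1/640\}$, Lemma 4 gives divergence on $\mathcal Q(1,c\delta^2)$. This suffices when $\delta\ge C/\sqrt\kappa$.

For $\theta>\theta_0$, the same rescaling gives an instance with eigenvalues at least $c\theta_0^3(\rho/S)^2/\theta$. This is at least $1/\kappa$ by the second hypothesis. ∎

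**Remark 2 (Comparison to [1]).** The theorem of Yang et al. treats $I=1$, does not involve $K$, and allows a learning rate independent of $\kappa$. It assumes that $\frac1N\sum_n\|\nabla F_n-\nabla F\|^2$ is bounded on the whole space. Quadratics meet this assumption only when all Hessians are equal, so there is no contradiction. Theorem 2(b) shows that the assumption cannot be dropped, even for strongly convex clients with a common minimizer. Once $\rho>0$, every fixed learning rate diverges on some such problem.

### E. Restoring Unbiasedness with Signed Weights

Lemma 2 relies on probabilities being nonnegative. Suppose instead that $I=1$ and that each seed also determines a bounded real weight $\omega$. Writing $\omega_n$ and $y_{S,n}$ for the weight and final iterate of client $n$, the server computes
$$x^{t+1}=x^t+\frac\lambda N\sum_n\omega_n\,(y_{S,n}-x^t).\tag{14}$$
Call $(\Pi,\omega)$ *$J$-step unbiased* if, for all symmetric $H$,
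$$\mathbb E\big[\omega\big(\mathrm{Id}-(\mathrm{Id}-\gamma\Pi H)^J\big)\big]=\mathrm{Id}-(\mathrm{Id}-\gamma H)^J.\tag{15}$$

**Theorem 3.** *Let $r<\min\{d_m,d_n\}$. A $J$-step unbiased pair whose subspaces consist of matrices of rank at most $r$ exists if and only if $J\le r$.*

*In that case the subspaces can be taken one-sided. With $\lambda=1/(8\max\omega^2)$ and any $\theta\le1$, the iteration (14) satisfies, on $\mathcal Q(L,\mu)$,*
$$\mathbb E\|x^t\|^2\le\big(1-\lambda\theta/(2\kappa)\big)^t\|x^0\|^2.$$

*Proof.* **Sufficiency.** Fix an orthonormal basis of $\mathbb R^{d_n}$. Let $\Pi^{(k)}$ be the one-sided sketch given by $k$ basis vectors, sampled without replacement. Any $m$ given vectors are all selected with probability $\binom km/\binom{d_n}m$, which is a polynomial of degree $m$ in $k$. Hence
$$\mathbb E\big[\mathrm{Id}-(\mathrm{Id}-\gamma\Pi^{(k)}H)^J\big]$$
is a polynomial in $k$ of degree at most $J$. It vanishes at $k=0$ and equals the right side of (15) at $k=d_n$.

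Let $k_i=i\lfloor r/J\rfloor$. Draw $i$ uniformly from $\{1,\dots,J\}$, and use $\Pi^{(k_i)}$ with the weight
$$\omega=J\prod_{0\le j\le J,\ j\ne i}\frac{d_n-k_j}{k_i-k_j}.$$
Lagrange interpolation gives (15).

For the rate, let $\mathcal E=\frac1N\sum_nx^\top H_nx\ge\|x\|^2/\kappa$. When $\theta\le1$, we have $\mathrm{Id}-(\mathrm{Id}-\gamma H_n)^J\succeq\frac\theta2H_n$ and $\|y_{S,n}-x\|\le2\theta\|H_nx\|$. Therefore
$$\mathbb E\|x^+\|^2\le\|x\|^2-\lambda\theta\mathcal E+4\lambda^2\theta^2(\max\omega^2)\mathcal E\le\|x\|^2-\tfrac12\lambda\theta\mathcal E.$$

**Necessity.** Take the trace of the degree-$J$ part of (15) at $H=uu^\top$. This gives $\mathbb E[\omega(u^\top\Pi u)^J]=\|u\|^{2J}$. As in Lemma 1(b), $\mathbb E[\omega\,\psi(\Pi g)]=\mathbb E\psi(g)$ for every homogeneous polynomial $\psi$ of degree $2J$.

If $J>r$, let $\psi(W)$ be $\|W\|_F^{2(J-r-1)}$ times the sum of the squared minors of $W$ of order $r+1$. The left side is then zero and the right side is positive, a contradiction. ∎

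**Remark 3 (Cost of the weights).** The weights grow exponentially with $J$. Theorem 3 removes the extra dependence on $\kappa$, but it is not a practical method for long intervals.

## VI. Evaluation

We evaluate the consequences for FedKRSO analytically and report no experiments.

### A. Round and Communication Complexity

Let $T^\star$ be the least $T$ for which some constant $\gamma\le1/L$ in (1) guarantees $\mathbb E\|x^T\|^2\le\frac12\|x^0\|^2$, for all $x^0$ and all instances in $\mathcal Q(L,\mu)$.

**Corollary 1.** *For the sketches of Theorem 2(b), let $N$ be even, $\rho>0$ and $\kappa\ge CS^3/\rho^2$. Then*
$$T^\star=\Theta\!\left(\frac{\rho\,\kappa^{3/2}}{pS}\right).$$

*Proof.* Theorem 2(a) with $\delta=1/(12\sqrt\kappa)$ gives the upper bound.

Conversely, a halving guarantee can be iterated, so it excludes divergence. Since $\theta\le S$, Theorem 2(b) forces $\delta=O(\kappa^{-1/2})$. Thus $\theta=O(S/(\rho\sqrt\kappa))$, and in particular $\theta\le1$. On the instance $H_n=\mu\,\mathrm{Id}$, Lemma 3 gives $\|\mathbb Ex^T\|\ge(1-2h\mu)^T\|x^0\|$. Hence $T\ge c/(h\mu)=c\kappa/(p\theta)$. ∎

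Let $q=\min\{I,K\}$. For $J\ge2$ we have $1/(2q)\le\rho/S\le2/q$. On average a client uploads $\Theta(q)$ accumulators per round, each of size $pD$. This gives Table I.

**Table I.** Worst-case cost of halving the error on $\mathcal Q(L,\mu)$, for large $\kappa$.

| Method | Rounds | Total upload per client |
|---|---|---|
| FedAvg | $O(\kappa)$ | $O(D\kappa)$ |
| Uniform subspace of $\mathbb R^D$, $I=1$, any $J$ | $O(\kappa/p)$ | $O(D\kappa)$ |
| FedKRSO, $I=J=1$ | $O(\kappa/p)$ | $O(D\kappa)$ |
| FedKRSO, $J\ge2$, any $I$ and $K$ | $\Theta(\kappa^{3/2}/(pq))$ | $\Theta(D\kappa^{3/2})$ |

### B. Role of the Hyperparameters

**Effect of interval length.** With $I=1$, the whole factor $\sqrt\kappa$ is lost between $J=1$ and $J=2$. Longer intervals change the critical value of $\theta$ by at most a constant factor.

**Effect of seed number.** For $J\ge2$, the worst-case number of rounds falls in proportion to $1/K$ until $K$ reaches $I$. By Theorem 2, running at $\theta=1/48$ is safe when $\min\{I,K\}\ge\sqrt\kappa/2$, and diverges on some instance when $\min\{I,K\}\le c\sqrt\kappa$.

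## VII. Conclusion

A sketch of strength $\tau$ can be used $\tau$ times at a learning rate independent of the conditioning. One further use lowers the critical rate to order $\kappa^{-1/(2\tau)}$. The low-rank structure that makes FedKRSO memory efficient forces $\tau=1$, the worst case.

Our divergence results concern the SGD version with plain averaging, which is the version analyzed in [1]. They do not cover Adam preconditioning, drift correction or server extrapolation. It remains open whether uniformly random subspaces admit a learning rate independent of $\kappa$ on non-quadratic convex losses.
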